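# Continuous selections of the feasible and optimal set mappings of linear programs relative to their domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a finite linear system or linear program with uncertain data can be solved continuously on the set of data for which it has a solution. Neither the Slater condition nor lower semicontinuity is assumed. It is necessary that every solvable problem have a lower stable solution, that is, one approached by solutions of all nearby solvable problems. For general parametric linear systems this condition is not sufficient. We prove that it is sufficient in two settings, both allowing an arbitrary polyhedron of exact constraints. If the right-hand sides of the uncertain constraints are free, the matrix and the cost may range over any set, and the condition yields a locally Lipschitz selection. Otherwise it yields a continuous selection, provided that the rows and the cost vary independently in affine subspaces, the solution sets are bounded, and no solution makes all admissible versions of an uncertain constraint active. In both cases every lower stable solution then lies on a continuous selection.

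**Mathematics Subject Classification (2020):** *Primary*: 49K40, 90C31; *Secondary*: 15A39, 54C65, 90C05.

**Key words:** Stability, feasible set mapping, continuous selection, linear optimization

## 1 Introduction

We consider linear programs in $\mathbb R^n$ of the form

$$\min\ c'x\quad\text{s.t.}\quad x\in X,\quad a_t'x\le b_t\ (t\in T_\le),\quad a_t'x=b_t\ (t\in T_=),$$

where the index set $T=T_\le\cup T_=$ is finite. The polyhedron $X$ collects the constraints that are known exactly, and it is never perturbed. The remaining data $\pi=(c,a,b)$ range over a *parametric space* $\Theta$, a subset of a Euclidean space. We write $\mathcal F(\pi)$ for the feasible set and $\mathcal S(\pi)$ for the optimal set. When $c=0_n$ we have $\mathcal S=\mathcal F$, so each statement about programs contains one about systems.

As in Daniilidis, Goberna, López and Lucchetti [4], we admit only perturbations that preserve the existence of solutions. Accordingly, neighborhoods of a problem are taken in $\operatorname{dom}\mathcal S=\{\pi\in\Theta:\mathcal S(\pi)\ne\emptyset\}$.

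**Lower stable points.** A point $x$ is *lower stable* at $\pi\in\operatorname{dom}\mathcal S$ if $d(x,\mathcal S(\pi^k))\to0$ whenever $\pi^k\to\pi$ in $\operatorname{dom}\mathcal S$. These points form a closed convex set $\mathcal L(\pi)\subset\mathcal S(\pi)$. The mapping $\mathcal S$ is lower semicontinuous (lsc) at $\pi$ exactly when $\mathcal L(\pi)=\mathcal S(\pi)$.

Feasible sets behave well when the matrix is fixed [10] or a Slater-type condition holds [15]; see [3] for the corresponding moduli. The results of [4] show how exceptional lower semicontinuity is otherwise, even relative to the domain. If all data of an inequality system are perturbed, it requires a strong Slater point or a unique solution [4, Corollary 2.4]. If only the left-hand side of a finite system without trivial inequalities is perturbed, the feasible set must be full-dimensional, a singleton, or contained in an open ray [4, Proposition 4.12]. Optimal sets under left-hand side perturbations are studied in [5].

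A user of the model usually needs less than lower semicontinuity. It is enough to have one solution depending continuously on the data, that is, a *continuous selection* of $\mathcal S$.

**Example 1.1 (A selection without lower semicontinuity).** Let $X=[0,1]$ and consider $px\le b$, with $p\ge0$ and $b\in\mathbb R$. The system is consistent if and only if $b\ge0$, and then $x=0$ solves it. However, $\mathcal F(0,0)=[0,1]$, while $\mathcal F(p,0)=\{0\}$ for $p>0$.

**Known criteria for continuous selections.** The values of a continuous selection are lower stable, so it is necessary that $\mathcal L$ have nonempty values. Conditions of this kind were studied by Deutsch and Kenderov [6]. Michael's theorem [13] gives a sufficient condition: an lsc mapping from a metric space to the nonempty closed convex subsets of $\mathbb R^n$ has a continuous selection through each point of its graph.

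The gap between the two conditions is that $\mathcal L$ need not be lsc. The general remedy is to take the lower stable points of $\mathcal L$, and to repeat this operation. Brown [2] showed that a convex-valued mapping into $\mathbb R^n$ has a continuous selection if and only if the $n$-th iterate has nonempty values. Fefferman and Kollár [7] use the same iteration, under the name of Glaeser refinement, for linear equations with variable coefficients. One step is not enough even for a single equation. Hochster's equation

$$p_1^2x_1+p_2^2x_2+p_1p_2p_3^2x_3=p_1p_2p_3$$

has a lower stable solution at every $p\in\mathbb R^3$, but no continuous solution [7, Example 3.4].

The closest positive result is due to Fischer [8] and Li [11]: one step suffices for metric projections onto finite-dimensional subspaces of a space of continuous functions. There only the function to be approximated varies, so the constraint matrix is fixed. We know of no comparable result for a varying matrix.

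**Main results.** We prove that one step suffices for two large classes of perturbations of the matrix.

**Theorem 1.2 (Free right-hand side).** *Let $\Theta=\mathcal A\times\mathbb R^T$, where $\mathcal A$ is an arbitrary set of pairs $(c,a)$, and let $\bar\pi=(\bar c,\bar a,\bar b)\in\operatorname{dom}\mathcal S$. The following are equivalent:*

*(i) $\mathcal L(\bar c,\bar a,b)\ne\emptyset$ for every $b$ near $\bar b$ such that $(\bar c,\bar a,b)\in\operatorname{dom}\mathcal S$;*

*(ii) $\mathcal S$ has a continuous selection on a neighborhood of $\bar\pi$;*

*(iii) $\mathcal S$ has a Lipschitz selection on a neighborhood of $\bar\pi$.*

*In that case the selection in (iii) can take any prescribed value in $\mathcal L(\bar\pi)$ at $\bar\pi$.*

The second theorem allows exact right-hand sides, as in the left-hand side model of [4].

**Definition 1.3 (Independent and effective uncertainty).** The uncertainty is *independent* if $\Theta=\mathcal A_0\times\prod_{t\in T}\mathcal A_t$, where $\mathcal A_0\subset\mathbb R^n$ is an affine subspace of costs and each $\mathcal A_t\subset\mathbb R^{n+1}$ is an affine subspace of rows. It is *effective* at $x$ if, for each $t\in T$, some $(a_t,b_t)\in\mathcal A_t$ satisfies $a_t'x\ne b_t$.

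**Theorem 1.4 (Independent perturbations).** *Let the uncertainty be independent and let $W$ be open in $\operatorname{dom}\mathcal S$. Assume that, for each $\pi\in W$, the set $\mathcal S(\pi)$ is bounded and the uncertainty is effective at each of its points. The following are equivalent:*

*(i) $\mathcal L(\pi)\ne\emptyset$ for every $\pi\in W$;*

*(ii) $\mathcal S$ has a continuous selection on $W$;*

*(iii) $\mathcal L$ is nonempty-valued and lsc on $W$.*

*In that case $\mathcal L(\pi)$ is the set of values at $\pi$ of the continuous selections on $W$.*

**Remark 1.5 (Patterns and games).** Declaring any set of coefficients uncertain gives an independent model, with the exact rows placed in $X$. The uncertainty is effective at $x$ as soon as each remaining row has an uncertain right-hand side, or an uncertain coefficient multiplying a nonzero coordinate of $x$. For finite systems with bounded feasible sets, this covers the three models of [4]. The one exception is the left-hand side model with $0_n$ feasible, where $0_n$ is itself a continuous selection.

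Both theorems also apply to zero-sum games, a motivation in [4], written as $\min\{w: Mx\le w\mathbf 1,\ x\ge0,\ \mathbf 1'x=1\}$. Consider, for instance, any family of payoff matrices that is closed under adding constants to rows. By Theorem 1.2, optimal strategies $x$ can be chosen in a locally Lipschitz way if and only if every game in the family has a lower stable one.

**Notation.** We write $\mathbb B$ for the closed Euclidean unit ball and put $d(x,\emptyset)=+\infty$. The cone of feasible directions of a polyhedron $X$ at $x\in X$ is $D(X;x)=\operatorname{cone}(X-x)$. The sets $X$ and $x+D(X;x)$ coincide near $x$. The cone of slacks is

$$K=\{k\in\mathbb R^T:\ k_t\ge0\ (t\in T_\le),\ k_t=0\ (t\in T_=)\}.$$

From semialgebraic geometry [1] we use quantifier elimination, curve selection, semialgebraic choice and Puiseux expansions.

**Structure and scope of this work.** Section 2 proves Theorem 1.2 by induction on the number of uncertain constraints. That argument uses translations and dilations of the right-hand side, which are not available in Theorem 1.4. Section 3 instead factors the domain locally as a product, and shows that each factor imposes linear equations on the lower stable points. A maximum principle then shows that these equations describe $\mathcal L$ completely. Section 4 contains examples on the role of the assumptions. Infinite index sets are not treated.

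## 2 Perturbing the whole right-hand side

In this section $\Theta=\mathcal A\times\mathbb R^T$. By adding slack variables and replacing $X$ with $X\times K$, we may assume that all uncertain constraints are equations. The slacks are locally Lipschitz functions of $(\pi,x)$, so this does not affect Theorem 1.2. For a given $(c,a)$, either every feasible right-hand side gives a solvable problem or none does. We discard the pairs of the second kind.

For the induction we use a slightly more flexible notation. Let $c_p$ and $A_p$ be Lipschitz functions of a point $p$ of a metric space, where $A_p$ is a linear map into a Euclidean space of dimension $m$. Fix a base point $\bar p$ and write $\bar A=A_{\bar p}$. For a polyhedron $Y$ put

$$\mathcal S_Y(p,b)=\operatorname{argmin}\{c_p'y:\ y\in Y,\ A_py=b\}.$$

**Definition 2.1 (Uniform points).** A polyhedral cone $C$ is *uniform* if there is $\kappa>0$ such that

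$$\mathcal S_C(p,b)\cap\kappa\|b\|\,\mathbb B\ne\emptyset\qquad\text{for all $p$ near $\bar p$ and all } b\in A_pC.$$

A point $x\in X$ is a *uniform point* of $X$ if $D(X;x)$ is uniform.

This condition is akin to the uniform boundedness of Hoffman constants studied by Luo and Tseng [12].

**Lemma 2.2 (Lower stable points are uniform).** *Assume that $\mathcal S_X(p,b)\neq\emptyset$ whenever $b\in A_pX$. Then $x\in X$ is lower stable for $\mathcal S_X$ at $(\bar p,\bar Ax)$ if and only if it is a uniform point of $X$.*

*Proof.* Put $C=D(X;x)$ and choose $\varepsilon>0$ with

$$x+(C\cap2\varepsilon\mathbb B)\subset X\subset x+C.\tag{1}$$

Suppose $C$ is uniform, and let $(p,b)$ be feasible and near $(\bar p,\bar Ax)$. Take $d\in\mathcal S_C(p,b-A_px)$ with $\|d\|\le\kappa\|b-A_px\|$. By (1), $x+d\in\mathcal S_X(p,b)$. Hence $x$ is lower stable.

Conversely, let $x$ be lower stable. There is $\delta>0$ such that $\mathcal S_X(p,A_px+b)$ meets $x+\varepsilon\mathbb B$ whenever $p$ is near $\bar p$, $\|b\|\le\delta$ and the problem is feasible. Fix such a $p$ and a unit vector $u\in A_pC$. Let $\tau\in(0,\delta]$ be the largest number with $A_px+\tau u\in A_pX$, and take $x+d\in\mathcal S_X(p,A_px+\tau u)$ with $\|d\|\le\varepsilon$.

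By (1), $x+2d\in X$, which forces $\tau=\delta$. Again by (1), $d$ is a local, hence global, minimizer of the problem over $C$ with right-hand side $\delta u$. By homogeneity, $C$ is uniform with $\kappa=\varepsilon/\delta$. $\square$

Say that the pair $(X,x)$ has *property* (U) if $x$ is a uniform point of $X$ and every point of $\bar AX$ near $\bar Ax$ is the image of a uniform point of $X$.

**Lemma 2.3 (Passing to the cone).** *If $(X,x)$ has property* (U) *and $C=D(X;x)$, then every $b\in\bar AC$ is the image under $\bar A$ of a uniform point of $C$.*

*Proof.* Let $\kappa$ and $\varepsilon$ be as in Definition 2.1 and (1). Positive multiples of uniform points of $C$ are uniform. We may therefore take $b$ so small that $\kappa\|b\|<\varepsilon$ and $\bar Ax+b=\bar Ay$ for a uniform point $y$ of $X$. Put $h=y-x\in C$. Since $-h\in D(X;y)$, we have

$$D(C;h)=C+\mathbb Rh=D(X;y)+\mathbb R_+h.\tag{2}$$

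For $p$ near $\bar p$ there is $d\in\mathcal S_C(p,A_ph)$ with $\|d\|\le\varepsilon$. Then $x+2d\in X$, so $h_p:=2d-h=x+2d-y$ belongs to $D(X;y)$. We have $A_ph_p=A_ph$. Also $c_p'h_p\le c_p'h$, because $c_p'd\le c_p'h$.

By (2), each vector of $D(C;h)$ can thus be replaced by a vector of $D(X;y)$ with the same image under $A_p$ and no greater cost. As $D(X;y)$ is uniform, so is $D(C;h)$. $\square$

**Proposition 2.4 (Lipschitz selections).** *If $(X,x)$ has property* (U)*, then $\mathcal S_X$ has a Lipschitz selection on a neighborhood of $(\bar p,\bar Ax)$ in $\{(p,b):b\in A_pX\}$, with value $x$ at $(\bar p,\bar Ax)$.*

*Proof.* Put $C=D(X;x)$. It suffices to find a bounded Lipschitz selection $f$ of $\mathcal S_C$, defined for $p$ near $\bar p$ and unit vectors $b\in A_pC$. Indeed, extend $f$ by $f(p,b)=\|b\|f(p,b/\|b\|)$ and $f(p,0)=0$. The extension is a selection of $\mathcal S_C$, and it is Lipschitz for $\|b\|\le1$. By (1), the map $(p,b)\mapsto x+f(p,b-A_px)$ then has the required properties.

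We argue by induction on $m$. For $m=0$ there are no unit vectors, and nothing remains to be proved. Let $m\ge1$.

*Step 1: a selection near one unit vector.* Let $u\in\bar AC$ be a unit vector. By Lemma 2.3, $u=\bar Ay$ for some $y\in C$ such that $(C,y)$ has property (U). Put $\hat C=D(C;y)=C+\mathbb Ry$. For $p$ near $\bar p$ define

$$\mu_p(b)=\frac{u'b}{u'A_py},\qquad J_pd=d-\mu_p(A_pd)\,y.$$

Consider the reduced data $\tilde A_p=A_pJ_p$ and $\tilde c_p'=c_p'J_p$. They are Lipschitz in $p$, and $\tilde A_p$ takes values in $u^\perp$, which has dimension $m-1$.

The map $J_p$ is the projection along $y$ onto $A_p^{-1}(u^\perp)$. Hence, for every polyhedral cone $Y\supset\mathbb Ry$ and every $b\in u^\perp$,

$$\tilde A_pY=A_pY\cap u^\perp,\qquad \tilde{\mathcal S}_Y(p,b)=\mathcal S_Y(p,b)+\mathbb Ry.\tag{3}$$

So uniform points of $\hat C$ remain uniform for the reduced data. Applying Lemma 2.3 to $(C,y)$, we see that $(\hat C,0)$ has property (U) for the reduced data. By induction, $\tilde{\mathcal S}_{\hat C}$ has a Lipschitz selection $\tilde f$ near $(\bar p,0)$, with $\tilde f(\bar p,0)=0$.

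For $(p,b)$ near $(\bar p,u)$ with $b\in A_pC$, set

$$f_u(p,b)=\mu_p(b)\,y+J_p\tilde f\big(p,\ b-\mu_p(b)A_py\big).$$

By (3), $f_u(p,b)\in\mathcal S_{\hat C}(p,b)$. The map $f_u$ is Lipschitz and $f_u(\bar p,u)=y$. Since $C\subset\hat C$ and the two cones coincide near $y$, the map $f_u$ is a selection of $\mathcal S_C$ near $(\bar p,u)$.

*Step 2: gluing.* Let $\Sigma$ be the compact set of unit vectors of $\bar AC$. As $C$ is uniform, each unit vector of $A_pC$ lies within $\kappa\|A_p-\bar A\|$ of $\bar AC$. For $p$ near $\bar p$, these vectors therefore lie in any prescribed neighborhood of $\Sigma$. Combine finitely many maps $f_u$ by a smooth partition of unity in the variable $b$. Optimal sets are convex, so the result is the required selection $f$. $\square$

*Proof of Theorem 1.2.* The implications (iii) $\Rightarrow$ (ii) $\Rightarrow$ (i) are immediate. Assume (i) and let $x\in\mathcal L(\bar\pi)$. By Lemma 2.2, $(X,x)$ has property (U), and Proposition 2.4 applies. $\square$

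In particular, if $\mathcal L$ has nonempty values on an open subset $W$ of $\operatorname{dom}\mathcal S$, then $\mathcal L$ is lsc on $W$. A partition of unity gives a locally Lipschitz selection on $W$ through any prescribed lower stable point.

The next example shows that (i) cannot be tested at $\bar b$ alone.

**Example 2.5.** Let $X=\{x\in\mathbb R^2:0\le x_1\le x_2\}$ and consider $x_2\le b_1$, $px_1\le b_2$, with $p,b_1,b_2\in\mathbb R$. At $p=b_1=b_2=0$ the only solution is $0_2$, and it is lower stable. At $p=b_2=0<b_1$ no solution is lower stable. Indeed, $(p,b_2)=(\varepsilon,0)$ forces $x_1=0$, while $(p,b_2)=(-\varepsilon,-\varepsilon b_1)$ forces $x_1=b_1$.

## 3 Perturbing the constraints independently

We first treat feasible sets in a normal form. Theorem 1.4 is reduced to this case at the end of the section.

Identify a row $(a_t,b_t)$ with the affine function $\sigma_t(x)=a_t'x-b_t$. Write $\sigma=(\sigma_t)_{t\in T}$ and $\sigma(x)=(\sigma_t(x))_{t\in T}$, so that $\mathcal F(\sigma)=\{x\in X:\sigma(x)\in-K\}$. The *normal form* consists of two assumptions.

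- The set $X$ is a polytope.
- Each $\sigma_t$ ranges over a linear space $U_t$ of affine functions, which contains a function $e_t$ that is positive on $X$.

The domain $\mathcal D=\operatorname{dom}\mathcal F$ is then closed and semialgebraic. Until the final reduction, $\mathcal L(\sigma)$ denotes the set of lower stable points of $\mathcal F$. For $G\subset T$, the subsystem $\sigma_G$ consists of the constraint $x\in X$ and the rows indexed by $G$. Objects attached to it carry the subscript $G$.

For $\sigma\in\mathcal D$ consider the polyhedral cone

$$Q(\sigma)=\operatorname{cone}\sigma(X)+K\subset\mathbb R^T.$$

**Lemma 3.1 (First-order perturbations).** *Let $z\in\mathcal F(\sigma)$ and $d\in\prod_tU_t$ satisfy $d(z)\in Q(\sigma)$. For small $\tau>0$ there are consistent systems $\sigma^\tau$ of the form*

$$\sigma_t^\tau=\sigma_t-\tau d_t+O(\tau^2)\,e_t.$$

*Every cluster point $z^*$ of solutions of $\sigma^\tau$, as $\tau\searrow0$, satisfies $z^*\in\mathcal F(\sigma)$ and $d(z^*)\in Q(\sigma)$. In particular, $d(y)\in Q(\sigma)$ for every $y\in\mathcal L(\sigma)$.*

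*Proof.* Write $d(z)=\mu\sigma(w)+k$ with $\mu\ge0$, $w\in X$ and $k\in K$. For small $\tau$ the point $z_\tau=z+\tau\mu(w-z)$ lies in $X$, and

$$(\sigma-\tau d)(z_\tau)=(1-\tau\mu)\sigma(z)-\tau k+O(\tau^2).$$

Adding suitable multiples $O(\tau^2)e_t$ to the rows cancels the remainder and makes $z_\tau$ feasible.

Any solution $x$ of $\sigma^\tau$ satisfies $d(x)+O(\tau)\in\tau^{-1}(\sigma(x)+K)\subset Q(\sigma)$. The remaining assertions follow by passing to the limit. $\square$

For $q\in\mathbb R^T$ and $L\subset T$, let $q_L$ agree with $q$ on $L$ and vanish elsewhere.

**Definition 3.2 (Groups of constraints).** Let $\sigma\in\mathcal D$.

- A set $L\subset T$ *splits* $\sigma$ if $q_L$ and $q-q_L$ belong to $Q(\sigma)$ for all $q\in Q(\sigma)$. These sets form an algebra.
- An index $t$ is *idle* if $Q(\sigma)$ contains the $t$-th coordinate axis. In that case $\{t\}$ splits $\sigma$.
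- Two non-idle indices, possibly equal, are *linked* at $\sigma$ if no splitting set separates them.

Take the pairs that are linked at consistent systems arbitrarily close to $\sigma$, with $\sigma$ itself allowed. Let $R(\sigma)\subset T\times T$ be the transitive closure of this set of pairs. It is an equivalence relation on a subset of $T$. Its classes are the *groups* of $\sigma$, and the other indices are *loose*.

Since $T$ is finite,

$$R(\beta)\subset R(\sigma)\qquad\text{for all $\beta\in\mathcal D$ near $\sigma$.}\tag{4}$$

**Lemma 3.3 (Factorization of the domain).** *Let $\sigma\in\mathcal D$ have groups $G_1,\dots,G_r$. A system $\beta$ near $\sigma$ is consistent if and only if all the subsystems $\beta_{G_i}$ are consistent. In that case*

$$R(\beta)=\bigcup_iR_{G_i}(\beta_{G_i}),\qquad \mathcal L(\beta)\subset\mathcal L_{G_i}(\beta_{G_i})\quad(i=1,\dots,r).\tag{5}$$

*Proof.* At every $\alpha\in\mathcal D$ near $\sigma$, the loose indices of $\sigma$ are idle and each $G_i$ is a splitting set. If $T_0$ is the set of loose indices, this means

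$$Q(\alpha)=\mathbb R^{T_0}\times\prod_iQ_{G_i}(\alpha_{G_i}).\tag{6}$$

Let $\beta$ be near $\sigma$, with every $\beta_{G_i}$ consistent. Choose $\delta\in\mathbb R^T$ of least norm such that $\alpha=(\beta_t-\delta_te_t)_t$ is consistent. Using a fixed point of $\mathcal F(\sigma)$, we see that $\delta\to0$ as $\beta\to\sigma$. Thus (6) holds for $\alpha$.

Fix $z\in\mathcal F(\alpha)$. For $q\in Q(\alpha)$, apply Lemma 3.1 with $d_t=q_te_t/e_t(z)$. The minimality of $\|\delta\|$ gives

$$\sum_t\delta_tq_t/e_t(z)\ge0.\tag{7}$$

Hence $\delta_t=0$ on $T_0$. Now let $w$ solve $\beta_{G_i}$. For $t\in G_i$ we have $\alpha_t(w)-\beta_t(w)=-\delta_te_t(w)$. By (6), the vector with these coordinates on $G_i$ and zeros elsewhere belongs to $Q(\alpha)$. Substituting it in (7) yields

$$\sum_{t\in G_i}\delta_t^2\,e_t(w)/e_t(z)\le0.$$

Therefore $\delta=0$ and $\beta$ is consistent. The converse is obvious.

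It follows that any small consistent perturbation of $\beta_{G_i}$, with the other rows of $\beta$ unchanged, gives a consistent system. This proves the inclusion in (5). Together with (6), it also proves the equality. $\square$

The next lemma connects splitting sets with lower stable points. Products and quotients of vectors of $\mathbb R^T$ are taken coordinatewise.

**Lemma 3.4 (A splitting criterion).** *Let $y\in\mathcal L(\sigma)$, and put $r_t(z)=e_t(z)/e_t(y)$ for $z\in X$.*

*(i) If $t$ is not idle, then $v(z)=r_t(z)v(y)$ for all $v\in U_t$ and $z\in\mathcal F(\sigma)$.*

*(ii) Let $N\subset X$ be a closed set that meets $\mathcal F(\beta)$ for all $\beta\in\mathcal D$ near $\sigma$. Let $L\subset T$ satisfy $r_j(z)\ne r_t(z)$ whenever $j\in L$, $t\notin L$ and $z\in N$. Then $L$ splits $\sigma$.*

*Proof.* Write $Q=Q(\sigma)$.

(i) Let $d_t=v-(v(z)/e_t(z))e_t$, and let the other components of $d$ vanish. Then $d(z)=0$, so Lemma 3.1 gives $\pm d(y)\in Q$. Since $t$ is not idle, $d_t(y)=0$, which is the assertion.

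(ii) Lemma 3.1 with $d_t=q_te_t/e_t(z)$ gives

$$q/r(z)\in Q\qquad\text{for all } q\in Q,\ z\in\mathcal F(\sigma).\tag{8}$$

Fix $q\in Q$, and let $\Phi(q)$ be the linear span of the smallest face of $Q$ containing $q$. We first show that $q_L\in\Phi(q)$.

Apply Lemma 3.1 at $y$ with $d_t=q_te_t/e_t(y)$, and choose the solutions of $\sigma^\tau$ in $N$. This gives $z\in N\cap\mathcal F(\sigma)$ such that $rq\in Q$, where $r=r(z)$. For $\theta\in[0,1]$ put

$$r^\theta=r(y+\theta(z-y))=\mathbf 1+\theta(r-\mathbf 1).$$

By convexity $r^\theta q\in Q$. By (8), the curve $\xi\mapsto r^\theta q/r^\xi$, $\xi\in[0,1]$, lies in $Q$. It passes through $q$ at $\xi=\theta$. If $0<\theta<1$, every defining inequality of $Q$ that is active at $q$ must vanish on the velocity of the curve there. Hence

$$\frac{r-\mathbf 1}{\mathbf 1+\theta(r-\mathbf 1)}\,q\in\Phi(q)\qquad(0<\theta<1).$$

For distinct positive numbers $\nu\ne1$, the functions $\theta\mapsto(\nu-1)/(1+\theta(\nu-1))$ are linearly independent. So $q_{\{t:\,r_t=\nu\}}\in\Phi(q)$ for each $\nu\ne1$. Since $q\in\Phi(q)$, this also holds for $\nu=1$. The set $L$ is a union of level sets of $r$, and therefore $q_L\in\Phi(q)$.

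Let $H=Q\cap(-Q)$. We have shown in particular that $h_L\in H$ for $h\in H$. The cone $Q$ is generated by $H$ and finitely many vectors $q$ with $\Phi(q)=H+\mathbb Rq$. For such a vector write $q_L=\mu q+h$ with $h\in H$. If $\mu=1$, then $q-q_L\in H$. Otherwise $(1-\mu)q_L=h_L$, so $q_L\in H$. In both cases $q_L$ and $q-q_L$ belong to $Q$. $\square$

From now on, $W$ is the intersection of $\mathcal D$ with an open ball, and we assume that

$$\mathcal L(\sigma)\ne\emptyset\qquad\text{for all }\sigma\in W.\tag{9}$$

For each nonempty $G\subset T$, put $U_G=\sum_{t\in G}U_t$ and fix $\ell_G\in\{e_t:t\in G\}$. The *trace* of $z\in X$ on $G$ is the linear form

$$\rho_G(z):U_G\to\mathbb R,\qquad v\mapsto v(z)/\ell_G(z).$$

Two points have the same trace on $G$ exactly when their evaluations on $U_G$ are positively proportional. They then have the same trace on every nonempty subset of $G$.

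**Lemma 3.5 (Continuity of traces).** *Let $\sigma^k\to\sigma$ in $W$, $y^k\in\mathcal L(\sigma^k)$ and $x\in\mathcal L(\sigma)$. If $G$ is contained in a group of every $\sigma^k$, then $\rho_G(y^k)\to\rho_G(x)$.*

*Proof.* Let $\chi_{jt}(z)$ be the linear form $v\mapsto v(z)/e_j(z)$ on $U_t$. It suffices to prove that $\chi_{jt}(y^k)\to\chi_{jt}(x)$ whenever $(j,t)\in R(\sigma^k)$ for all $k$. By compactness we may assume $y^k\to y$. With $r_i=e_i(x)/e_i(y)$, the claim becomes

$$v(x)=r_jv(y)\qquad\text{for all } v\in U_t.\tag{10}$$

Suppose first that $j$ and $t$ are linked at each $\sigma^k$. Put $L=\{i:r_i=r_j\}$ and $N=X\cap(x+\varepsilon\mathbb B)$. Since $x$ is lower stable, $N$ meets the feasible set of every consistent system near $\sigma$. For small $\varepsilon$ and large $k$, Lemma 3.4(ii) applies at $(\sigma^k,y^k)$ and shows that $L$ splits $\sigma^k$. Thus $r_t=r_j$. Applying Lemma 3.4(i) to points $z^k\in\mathcal F(\sigma^k)$ with $z^k\to x$, we obtain (10).

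Suppose next that $j$ and $t$ are linked at consistent systems arbitrarily close to each $\sigma^k$. Use (9), and apply the first case with $(\sigma^k,y^k)$ in place of $(\sigma,x)$. We find $\beta^k\in W$ at which $j$ and $t$ are linked, and $w^k\in\mathcal L(\beta^k)$, such that

$$\|\beta^k-\sigma^k\|<1/k,\qquad\|\chi_{jt}(w^k)-\chi_{jt}(y^k)\|<1/k.$$

The first case, applied to $\beta^k\to\sigma$, again gives (10).

In general, after passing to a subsequence, $j$ and $t$ are joined by a fixed chain of pairs of the second kind. Taking $v=e_t$ in (10) gives $r_t=r_j$, so property (10) passes along the chain. $\square$

Taking a constant sequence, we see that all points of $\mathcal L(\sigma)$ have the same trace on each group $G$ of $\sigma$. Denote it by $\rho_G[\sigma]$, and define the polytope

$$\mathcal M(\sigma)=\{z\in\mathcal F(\sigma):\ \rho_G(z)=\rho_G[\sigma]\text{ for every group $G$ of }\sigma\}.$$

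Then $\mathcal L(\sigma)\subset\mathcal M(\sigma)\subset\mathcal F(\sigma)$. We shall prove that $\mathcal M$ is lsc. Convergence of the traces does not suffice for this, because the equations defining $\mathcal M$ may become dependent in the limit. The following lemma overcomes this difficulty.

Let $T_0\subset T$, let $B$ be an open ball with center $\bar\beta$ in $\prod_{t\in T_0}U_t$, and let $\Pi=(0,s_0)^r\times B$. For $p=(s_1,\dots,s_r,\beta)\in\Pi$ we write $p\to\bar p$ when all $s_i\to0$ and $\beta\to\bar\beta$. Fix $\ell_1,\dots,\ell_r\in\{e_t:t\in T\}$. Consider sets

$$\mathcal P(p)=\{z\in\mathbb R^n:\ g_j(p)(z)\le0,\ j\in J\}\subset X,$$

where $J$ is finite and each affine function $g_j(p)$ is of one of three types:

(a) it does not depend on $p$;

(b) it equals $\bar g_j+\psi_j(s_i)\ell_i$ for some $i=i(j)$, where $\psi_j$ is semialgebraic and $C^1$, with $\psi_j(0+)=0$;

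(c) it equals $\beta_t$ or $-\beta_t$ for some $t\in T_0$, each of these occurring at most once.

In all cases write $\bar g_j=\lim_{p\to\bar p}g_j(p)$.

**Lemma 3.6 (A maximum principle).** *Let $\bar g_j(x)\le0$ for all $j\in J$. Let $\Omega\subset\Pi$ be an open semialgebraic set on which $\mathcal P$ has nonempty values. If $d(x,\mathcal P(p))\to0$ as $p\to\bar p$ in $\Pi\cap\operatorname{bd}\Omega$, then the same holds as $p\to\bar p$ in $\Omega$.*

*Proof.* For $I\subset J$, let $\mathcal H_I$ be the set of affine functions

$$h=\lim_k h^k,\qquad h^k=\sum_{j\in I}\lambda_j^kg_j(p^k),\qquad \lambda^k\ge0,\quad p^k\in\Omega,\quad p^k\to\bar p.$$

We say that $(p^k,\lambda^k)$ *represents* $h$. The set $\mathcal H_I$ is closed. Since $\emptyset\ne\mathcal P(p^k)\subset X$, each $h\in\mathcal H_I$ satisfies $\min_Xh\le0$.

Suppose the conclusion fails. Then, for some $p^k\to\bar p$ in $\Omega$, the projections $y^k$ of $x$ onto $\mathcal P(p^k)$ converge to a point $y\ne x$. By the optimality conditions, $z\mapsto(x-y^k)'(z-y^k)$ is a nonnegative combination of the $g_j(p^k)$. Its limit belongs to $\mathcal H_J$ and is positive at $x$.

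*Step 1: an extremal choice.* Choose $I$ minimal such that some $h\in\mathcal H_I$ is positive at $x$. Clearly $I\ne\emptyset$. Every sequence representing such an $h$ satisfies

$$\lambda_j^k\to+\infty\qquad\text{for all } j\in I.\tag{11}$$

Otherwise $\lambda_j^k\to\lambda_j<+\infty$ along a subsequence, and $h-\lambda_j\bar g_j\in\mathcal H_{I\setminus\{j\}}$ would be positive at $x$.

Fix such an $h$. The set of $\kappa\in\mathbb R_+^T$ with $h+\sum_t\kappa_te_t\in\mathcal H_I$ is compact, because the $e_t$ are positive on $X$. Maximize $\sum_t\kappa_t$ on this set and replace $h$ by the resulting function. Then $h(x)>0$ and

$$h+\kappa e_t\notin\mathcal H_I\qquad\text{for all }\kappa>0,\ t\in T.\tag{12}$$

*Step 2: strengthening the inequality along a path.* Let $(p^k,\lambda^k)$ represent $h$. Let $\gamma^k:[0,1]\to\Pi$ be continuous paths that start at $p^k$ and converge uniformly to $\bar p$. Suppose that, for some fixed $t$,

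$$\sum_{j\in I}\lambda_j^kg_j(\gamma^k(u))=h^k+\kappa^k(u)\,e_t,\qquad\kappa^k(u)\ge0.$$

We claim that $\gamma^k$ lies in $\Omega$ for large $k$, and that $\max_u\kappa^k(u)\to0$.

Indeed, $h^k\le0$ on $\mathcal P(\gamma^k(u))$. Since $h^k\to h$ and $h(x)>0$, these sets stay at a distance from $x$ that is bounded below by a positive constant for large $k$. By hypothesis, $\gamma^k$ then avoids $\operatorname{bd}\Omega$ for large $k$, so it remains in $\Omega$. If $\kappa^k$ reached a fixed value $\kappa>0$ for infinitely many $k$, we would get $h+\kappa e_t\in\mathcal H_I$, contrary to (12).

*Step 3: there is no index of type* (c) *in $I$.* The functions $\beta_t$ and $-\beta_t$ cannot both occur in $I$. Otherwise we could subtract the smaller of their multipliers from both, contradicting (11). If just one of them occurs, say $g_j=\pm\beta_t$, move $\beta_t^k$ along the path $u\mapsto\beta_t^k\pm ue_t/\lambda_j^k$. By (11) these paths converge uniformly to $\bar p$. They give $\kappa^k(u)=u$, contradicting Step 2.

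*Step 4: an almost stationary representation.* Put

$$\omega_i(s,\lambda)=\sum_{j\in I,\ i(j)=i}\lambda_j\psi_j(s).$$

Changing $s_i$ alone changes $\sum_j\lambda_jg_j(p)$ by the increment of $\omega_i$ times $\ell_i$.

Starting from $s_i^k$, move $s_i$ in the direction in which $\omega_i(\cdot,\lambda^k)$ increases. Stop when the derivative vanishes, or when $s_i$ reaches $s_i^k/2$ or $2s_i^k$. By Step 2, the path lies in $\Omega$ for large $k$ and the total increase tends to zero.

The path contains a point at which $|s_i\,\partial_s\omega_i|$ is at most the total increase divided by $\log2$. This is clear if the derivative vanishes. Otherwise it follows from the mean value theorem in the variable $\log s_i$. Replace $s_i^k$ by that point. The new sequence still represents $h$.

Doing this for $i=1,\dots,r$ in turn, we obtain a representing sequence such that

$$s_i^k\,\partial_s\omega_i(s_i^k,\lambda^k)\to0\qquad(i=1,\dots,r).\tag{13}$$

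*Step 5: removing a multiplier.* Consider the triples $(\tau,p,\lambda)$ with $p\in\Omega$ and $\lambda\in\mathbb R^I_+$ for which all the quantities

$$\|p-\bar p\|,\qquad\Big\|\sum_j\lambda_jg_j(p)-h\Big\|,\qquad|s_i\,\partial_s\omega_i(s_i,\lambda)|$$

are less than $\tau$. They form a semialgebraic set, and by (13) its fiber over each $\tau>0$ is nonempty. Choose a semialgebraic section $(p(\tau),\lambda(\tau))$, which is $C^1$ for small $\tau$. Put $h_\tau=\sum_j\lambda_j(\tau)g_j(p(\tau))$.

By (11), each $\lambda_j(\tau)$ tends to $+\infty$ as $\tau\searrow0$. With dots denoting derivatives in $\tau$, Puiseux expansions give

$$\tau\dot h_\tau\to0,\qquad \tau\dot s_i/s_i=O(1),\qquad \tau\dot\lambda_j/\lambda_j\to-\nu_j<0.$$

Using Step 3, we obtain

$$\tau\sum_{j\in I}\dot\lambda_j\,g_j(p(\tau))=\tau\dot h_\tau-\sum_i\frac{\tau\dot s_i}{s_i}\,\big(s_i\,\partial_s\omega_i\big)\,\ell_i\ \longrightarrow\ 0.$$

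The number $\theta(\tau)=\min_j\lambda_j/(-\tau\dot\lambda_j)$ is positive and bounded for small $\tau$. Hence the multipliers $\lambda+\theta\tau\dot\lambda$, together with $p(\tau)$, also represent $h$. They are nonnegative, and for each small $\tau$ one of them vanishes. This contradicts (11). $\square$

**Theorem 3.7 (Description of the lower stable points).** *In the normal form and under* (9)*, the mapping $\mathcal M$ is lsc on $W$, and $\mathcal L=\mathcal M$ on $W$.*

*Proof.* Since $\mathcal L\subset\mathcal M\subset\mathcal F$, the first assertion implies the second.

Suppose that $\bar\sigma\in W$, $x\in\mathcal M(\bar\sigma)$, and $d(x,\mathcal M(\sigma^k))\ge\eta>0$ along a sequence $\sigma^k\to\bar\sigma$ in $W$. We may assume that $R(\sigma^k)$ is a fixed relation $R$. Choose the sequence and $\eta$ so that $R$ is maximal. Then

$$d(x,\mathcal M(\beta))\to0\quad\text{as $\beta\to\bar\sigma$ in $W$ with } R(\beta)\supsetneq R.\tag{14}$$

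Let $G_1,\dots,G_r$ be the classes of $R$, and let $T_0$ be the set of remaining indices.

The mappings $\mathcal L$, $R$ and $\mathcal M$ are defined by first-order formulas, so they are semialgebraic. Curve selection gives a continuous semialgebraic curve $\sigma^{(s)}\in W$, $0<s<s_0$, tending to $\bar\sigma$ as $s\searrow0$, such that

$$R(\sigma^{(s)})=R,\qquad d(x,\mathcal M(\sigma^{(s)}))\ge\eta.\tag{15}$$

After decreasing $s_0$, the semialgebraic functions $\rho_i(s)=\rho_{G_i}[\sigma^{(s)}]$ are $C^1$. By (4), each $G_i$ lies in a group of $\bar\sigma$. Since $x\in\mathcal M(\bar\sigma)$, Lemma 3.5 gives $\rho_i(s)\to\rho_{G_i}(x)$.

We now let each group move along the curve with its own parameter. For $p=(s_1,\dots,s_r,\beta)\in\Pi$, let $\sigma[p]$ be the system with rows $\sigma_t^{(s_i)}$ for $t\in G_i$ and rows $\beta_t$ for $t\in T_0$. Here $\bar\beta=\bar\sigma_{T_0}$, and $\Pi$ is taken so small that every consistent $\sigma[p]$ lies in $W$. Put

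$$\mathcal P(p)=\{z\in\mathcal F_{T_0}(\beta):\ \rho_{G_i}(z)=\rho_i(s_i),\ i=1,\dots,r\},$$

$$\Omega=\{p\in\Pi:\ \sigma[p]\in\mathcal D,\ R(\sigma[p])=R\}.$$

A point with trace $\rho_i(s_i)$ satisfies the rows $\sigma^{(s_i)}_t$, $t\in G_i$, because a lower stable point of $\sigma^{(s_i)}$ does. Thus $\mathcal P(p)\subset\mathcal F(\sigma[p])$. The trace conditions can be written as

$$\pm\big(v-\rho_i(s_i)(v)\,\ell_{G_i}\big)\le0,\qquad v\text{ in a basis of }U_{G_i}.$$

So $\mathcal P$ has the form required in Lemma 3.6, and $x$ satisfies the limiting inequalities. The set $\Omega$ is semialgebraic. We verify the remaining hypotheses.

*The set $\Omega$ is open, and $\mathcal P(p)=\mathcal M(\sigma[p])\ne\emptyset$ on it.* Apply Lemma 3.3 at $\sigma^{(s)}$. It shows that the consistent subsystem $\sigma^{(s)}_{G_i}$ has $G_i$ as its only group. It also shows that all nearby consistent subsystems indexed by $G_i$ have lower stable points. Lemma 3.5 therefore applies to these subsystems. Together with (5), it shows that every point of $\mathcal L_{G_i}(\sigma^{(s)}_{G_i})$ has trace $\rho_i(s)$.

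Now apply Lemma 3.3 at $\sigma[p]$, where $p\in\Omega$. For $\hat p$ near $p$, it shows that $\sigma[\hat p]$ is consistent and $R(\sigma[\hat p])=R$. Hence $\Omega$ is open. By (5), the points of $\mathcal L(\sigma[p])$ have trace $\rho_i(s_i)$ on $G_i$. Hence $\mathcal P(p)=\mathcal M(\sigma[p])$.

*The boundary condition holds.* Let $p\in\Pi\cap\operatorname{bd}\Omega$. The system $\sigma[p]$ is consistent, since $\mathcal D$ is closed. By (4), $R(\sigma[p])\supset R$, and the inclusion is strict because $p\notin\Omega$. Approaching $p$ from $\Omega$ and using Lemma 3.5, we see that the points of $\mathcal L(\sigma[p])$ have trace $\rho_i(s_i)$ on $G_i$. Each $G_i$ lies in a group of $\sigma[p]$, so $\mathcal M(\sigma[p])\subset\mathcal P(p)$. By (14), $d(x,\mathcal P(p))\to0$ as $p\to\bar p$ in $\Pi\cap\operatorname{bd}\Omega$.

Lemma 3.6 now gives $d(x,\mathcal M(\sigma[p]))\to0$ as $p\to\bar p$ in $\Omega$. For $p=(s,\dots,s,\sigma^{(s)}_{T_0})$ this contradicts (15). $\square$

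*Proof of Theorem 1.4.* The implication (ii) $\Rightarrow$ (i) is immediate. Michael's theorem gives (iii) $\Rightarrow$ (ii) and the last assertion.

Assume (i), and fix $\bar\pi\in W$ and $\bar x\in\mathcal L(\bar\pi)$. We construct a continuous selection of $\mathcal S$ near $\bar\pi$ with value $\bar x$ at $\bar\pi$. Its values are lower stable, so this proves (iii).

By (i), the optimal value $\vartheta$ is continuous on $W$. Append to the constraints the row $c'x\le\gamma$, with $(c,\gamma)\in\mathcal A_0\times\mathbb R$, and call the resulting feasible set $\hat{\mathcal F}(\pi,\gamma)$. At the point $(\bar\pi,\vartheta(\bar\pi))$ it equals the compact set $\mathcal S(\bar\pi)$. Hence $\hat{\mathcal F}$ is upper semicontinuous there [9, Corollary 6.2.1].

For consistent $(\pi,\gamma)$ near this point, $\hat{\mathcal F}(\pi,\gamma)$ is therefore compact. It follows that $\pi\in W$ and $\mathcal S(\pi)\subset\hat{\mathcal F}(\pi,\gamma)$. Consequently, every point of $\mathcal L(\pi)$ is lower stable for $\hat{\mathcal F}$ at $(\pi,\gamma)$.

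We bring the enlarged system into normal form. For each of its rows, let $U_t$ be the linear span of the affine space of admissible rows. If the two spaces differ, the affine space is $\{\varphi=1\}$ for a linear form $\varphi$ on $U_t$. Near the nominal row, $\sigma_t\mapsto\sigma_t/\varphi(\sigma_t)$ is then a continuous retraction that does not change the constraint. So passing to $U_t$ preserves lower stable points.

The uncertainty is effective on $\mathcal S(\bar\pi)$, also for the appended row. Thus the evaluations at points of $\mathcal S(\bar\pi)$ form a compact convex set of linear forms on $U_t$ that does not contain zero. By separation, some $e_t\in U_t$ is positive on $\mathcal S(\bar\pi)$. Intersect $X$ with a polytope that contains $\mathcal S(\bar\pi)$ in its interior and on which all the $e_t$ are positive. By upper semicontinuity, this does not change $\hat{\mathcal F}$ locally.

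Theorem 3.7 and Michael's theorem now give a continuous selection $g$ of $\hat{\mathcal F}$ near $(\bar\pi,\vartheta(\bar\pi))$, with value $\bar x$ there. The map $\pi\mapsto g(\pi,\vartheta(\pi))$ is the required selection of $\mathcal S$. $\square$

**Remark 3.8 (Testing the criterion).** Suppose that the data are rational and $W$ is the part of $\operatorname{dom}\mathcal S$ in an open rational box. Condition (i) of Theorem 1.4 is then a first-order sentence over the reals with a fixed number of quantifier blocks. Under the assumptions of that theorem, the existence of a continuous selection can therefore be decided in singly exponential time [14]. In the iterated criteria of [2, 7], the number of blocks grows with $n$.

## 4 Perturbing coupled or ineffective data

The first example satisfies the assumptions of Theorem 1.4. It shows that the conditions of that theorem are strictly weaker than lower semicontinuity of $\mathcal F$.

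**Example 4.1 (Two incompatible perturbations).** Let $X$ be the set of $(x_1,x_2,u_1,u_2,w)$ with

$$1\le x_i\le2,\qquad0\le u_i\le2,\qquad-u_2\le w\le u_1.$$

Consider the uncertain constraints

$$w=p_0,\qquad u_1\le p_1x_1,\qquad u_2\le p_2x_2,$$

in the region $|p_i|<1$. The system is consistent if and only if $p_1,p_2\ge0$ and $-2p_2\le p_0\le2p_1$. The map $p\mapsto(2,2,2p_1,2p_2,p_0)$ is a continuous selection.

At $p=0_3$ the feasible set is the square $[1,2]^2\times\{0_3\}$. The perturbation $p=(2\varepsilon,\varepsilon,0)$ forces $x_1=2$, and $p=(-2\varepsilon,0,\varepsilon)$ forces $x_2=2$. So only one vertex of the square is lower stable.

No single perturbation forces both equalities. If $p_0\ge0$, we may lower $x_2$ by any amount up to $1$, keeping $u_2=p_2x_2$. If $p_0\le0$, we may lower $x_1$ in the same way.

The next example shows that independence cannot be dropped from Theorem 1.4, and that the free right-hand side cannot be dropped from Theorem 1.2.

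**Example 4.2 (One parameter in two rows).** Add to Example 4.1 the variables $z\in[0,1]$ and $y_1,y_2\in[-2,2]$, and the exact constraints

$$y_1-y_2\le4-x_1-x_2,\qquad y_1-2y_2\le4-x_1-x_2.$$

Add also the uncertain equations $y_1=q(z+1)$ and $y_2=q$, with a common parameter $q$, $|q|<1$. The feasible sets are bounded, and the uncertainty in each row is effective. The new constraints amount to

$$qz\le4-x_1-x_2,\qquad q(z-1)\le4-x_1-x_2.\tag{16}$$

For $q>0$ the selection of Example 4.1 extends continuously with $z=0$. For $q<0$ it extends with $z=1$. For $q=0$ it gives a lower stable point for every $z\in[0,1]$, since after a perturbation we can restore (16) by lowering $x_1$ or $x_2$ by $|q|$. Thus every consistent system has a lower stable point.

At $p=0_3$, lower stability requires $x_1=x_2=2$. By (16), it then requires $z=0$ if $q>0$ and $z=1$ if $q<0$. So there is no continuous selection near $(p,q)=0_4$.

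Finally, the implication (i) $\Rightarrow$ (iii) of Theorem 1.4 needs the uncertainty to be effective.

**Example 4.3 (An ineffective row).** Add to Example 4.1 only the variable $z\in[0,1]$ and the first inequality of (16). The uncertainty is independent, but it is not effective where $x_1=x_2=2$ and $z=0$. Taking $z=0$ gives a continuous selection. As in Example 4.2, the point with $x_1=x_2=2$ and $z=1$ is lower stable at $(p,q)=0_4$. However, every lower stable point at $p=0_3$, $q>0$ has $z=0$. So $\mathcal L$ is not lsc.

We do not know whether (i) and (ii) of Theorem 1.4 remain equivalent without effectiveness, or whether the selection in that theorem can always be taken locally Lipschitz.

## References

[1] Bochnak, J., Coste, M., Roy, M.-F.: *Real Algebraic Geometry*, Springer, Berlin, 1998.

[2] Brown, A.L.: Set valued mappings, continuous selections, and metric projections, *J. Approx. Theory* **57** (1989), 48–68.

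[3] Cánovas, M.J., Gisbert, M.J., Henrion, R., Parra, J.: Lipschitz lower semicontinuity moduli for linear inequality systems, *J. Math. Anal. Appl.* **490** (2020), 124313.

[4] Daniilidis, A., Goberna, M.A., López, M.A., Lucchetti, R.: Lower semicontinuity of the feasible set mapping of linear systems relative to their domains, *Set-Valued Var. Anal.* **21** (2013), 67–92.

[5] Daniilidis, A., Goberna, M.A., López, M.A., Lucchetti, R.: Stability in linear optimization under perturbations of the left-hand side coefficients, *Set-Valued Var. Anal.* **23** (2015), 737–758.

[6] Deutsch, F., Kenderov, P.: Continuous selections and approximate selection for set-valued mappings and applications to metric projections, *SIAM J. Math. Anal.* **14** (1983), 185–194.

[7] Fefferman, C., Kollár, J.: Continuous solutions of linear equations, in: *From Fourier Analysis and Number Theory to Radon Transforms and Geometry*, Dev. Math. 28, Springer, New York, 2013, 233–282; arXiv:1103.0964.

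[8] Fischer, T.: A continuity condition for the existence of a continuous selection for a set-valued mapping, *J. Approx. Theory* **49** (1987), 340–345.

[9] Goberna, M.A., López, M.A.: *Linear Semi-Infinite Optimization*, Wiley, Chichester, 1998.

[10] Hoffman, A.J.: On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* **49** (1952), 263–265.

[11] Li, W.: The characterization of continuous selections for metric projections in $C(X)$, *Sci. Sinica Ser. A* **31** (1988), 1039–1052.

[12] Luo, Z.-Q., Tseng, P.: Perturbation analysis of a condition number for linear systems, *SIAM J. Matrix Anal. Appl.* **15** (1994), 636–660.

[13] Michael, E.: Continuous selections I, *Ann. of Math.* **63** (1956), 361–382.

[14] Renegar, J.: On the computational complexity and geometry of the first-order theory of the reals, Part I, *J. Symbolic Comput.* **13** (1992), 255–299.

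[15] Robinson, S.M.: Stability theory for systems of inequalities. Part I: Linear systems, *SIAM J. Numer. Anal.* **12** (1975), 754–769.
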